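\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\h}{\mathsf{H}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}

\title{Limits of verified eigenvalue computations\\ using shifted linear solves\\ for indefinite generalized Hermitian eigenvalue problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complex moment method of Imakura, Morikuni, and Takayasu verifies eigenvalues of a Hermitian pencil $zB-A$ with positive semidefinite $B$, given their number and a gap around them.
We determine the cost of knowing only that $B$ has at most $\kappa$ negative eigenvalues, when the gap is an eigenvalue-free annulus $1\le|z|<R$.
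The truncation error for $N$ quadrature points still has a computable bound, which involves no condition number and decays like $R^{-2N}$ up to a power of $N$.
However, every method that uses only matrix-vector products and shifted solves, few in number compared with the order of the pencil, suffers a loss exponential in $\kappa$.
If $\kappa\ge1$, the input has positive definite $B$, and the computed vectors miss a wanted eigenvector by an angle $\theta$, then no point of $(-1,1)$ within $\frac{R-1}{47}(3+2\sqrt2)^\kappa\tan^2\theta$ of the eigenvalue can be excluded.
The base $3+2\sqrt2$ is optimal: for one wanted eigenvalue and large even $N$, we prove a matching upper bound from the solves at the trapezoidal points.
\end{abstract}

\section{Introduction}
We ask how accurately one can enclose the $t\ge1$ eigenvalues in the unit disc of the problem
\begin{equation}
Ax=\lambda Bx,\qquad A=A^\h,\ B=B^\h\in\mathbb C^{n\times n},
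\end{equation}
when $B$ may be indefinite.
Fix $R>1$.
We call the pencil $(A,B)$ \emph{$\kappa$-admissible} if $B$ has at most $\kappa$ negative eigenvalues and $\det(zB-A)$ has exactly $t$ zeros in $|z|<R$, counted with multiplicity, all lying in $|z|<1$.
These zeros are the \emph{inner} eigenvalues.
The others, including $\infty$ for singular $B$, are the \emph{outer} eigenvalues.
Both kinds may be nonreal or defective.
The numbers $t$, $R$, and $\kappa$ are assumed to be known.
Any disc with a real center reduces to the unit disc by shifting and scaling.

Existing verification methods fall into two groups according to the information they use.
Those in the first group work with the entries of the matrices, typically through an approximate inverse or a full approximate eigendecomposition.
Rump~\cite{Rump} and Miyajima~\cite{Miyajima} treat non-Hermitian pencils in this way and need no definiteness.

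Those in the second group use the action of the pencil on a few vectors, together with a spectral gap.
Lehmann~\cite{Lehmann} gives optimal enclosures from such data, and Zimmermann and Mertins~\cite{ZM} extend them to arbitrary gaps.
Imakura, Morikuni, and Takayasu~\cite{IMT1} bound the truncation error of complex moments computed from $N$ shifted solves by $O(R^{-N})$.
In~\cite{IMT2}, they use the Rayleigh--Ritz procedure to obtain $O(R^{-2N})$, which halves the number of quadrature points.
All of these bounds rest on a positive spectral measure, that is, on $\kappa=0$.

For indefinite problems, Nakatsukasa and Noferini~\cite{NN} bound the number of real eigenvalues in an interval by inertia.
Imakura, Du, and Sakurai~\cite{IDS} analyze contour integral eigensolvers for general pencils, with constants that depend on the unknown eigenvectors.
Derkach, Hassi, and de Snoo~\cite{DHS} parametrize the solutions of truncated moment problems with $\kappa$ negative squares, and Derevyagin and Derkach~\cite{DD} study the convergence of the associated Pad\'e approximants.
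We know of no earlier result that quantifies the effect of $\kappa$ on the best enclosure obtainable from shifted solves.

This study shows how far the result of \cite{IMT2} extends beyond semidefinite $B$.
Put
\[
\alpha=3+2\sqrt2=5.828\ldots.
\]
\begin{enumerate}
\item The halving survives for each fixed $\kappa$.
Theorem~\ref{th:trunc} bounds the truncation error by $O(N^{4\kappa}R^{-2N})$, using only quantities computed from the same solves.
If the inner eigenvalues are known to lie in a smaller concentric disc, the bound is $O(N^{2\kappa}R^{-2N})$, and an example attains it with the same leading constant (Theorem~\ref{th:example}).
\item Every method based on products and shifted solves loses a factor of order $\alpha^\kappa$.
This is our main result, Theorem~\ref{th:lower}.
It holds for $\kappa\ge1$, for each admissible input with positive definite $B$ and no eigenvalue at $\pm R$, and for each run that explores $s$ dimensions with $3s+t+2\kappa<n$.
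The proof constructs indefinite pencils that give the same answers but have a displaced eigenvalue.
\item The base $\alpha$ is exact.
Let $t=1$, take one starting vector, and let $N$ be even and large in terms of $\kappa\ge1$ and $R$.
Over inputs with positive definite $B$, the worst-case radius of the best enclosure from the trapezoidal solves is
\[
\min\Bigl\{1,\ \tau^2\alpha^\kappa\bigl(R+\sqrt{R^2-\lambda^2}\bigr)^{-2N}\Bigr\}
\]
up to factors depending only on $R$ (Theorems~\ref{th:upper} and~\ref{th:match}).
Here $\lambda$ is the inner eigenvalue and $\tau$ is the tangent of the angle between its eigenvector and the starting vector.
\end{enumerate}
We treat eigenvalues only.
The lower bounds hold even in exact arithmetic.
They do not apply to methods that use further information, such as factorizations or bounds on matrix norms.

Section~\ref{sec:RR} extends the Rayleigh--Ritz procedure approach.
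Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:sharp} shows that it is attained.
Section~\ref{sec:conc} gives conclusions.

\section{Rayleigh--Ritz procedure approach for indefinite pencils}\label{sec:RR}
Let $(A,B)$ be $\kappa$-admissible.
Since a basis of eigenvectors need not exist, we use a functional calculus.
The matrix $G=(B-A)^{-1}B$ has the eigenvalues $1/(1-\lambda)$, and $BG$ is Hermitian.
For $f$ holomorphic near the eigenvalues of the pencil, let $f(T)$ denote the function $w\mapsto f(1-1/w)$ evaluated at $G$.
For nonsingular $B$, this is the usual function of $T=B^{-1}A$.
The map $f\mapsto f(T)$ is an algebra homomorphism that sends $1/(z_0-z)$ to $(z_0B-A)^{-1}B$.
Moreover,
\[
f(T)^\h B=Bf^\#(T),\qquad f^\#(z)=\overline{f(\bar z)}.
\]
Let $\chi_\inn$ equal one near the inner eigenvalues and zero near the outer ones, and let $\chi_\out=1-\chi_\inn$.
Matrix norms are spectral norms.

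\subsection{$N$-point quadrature rule.}
For $V\in\mathbb C^{n\times\ell}$, the method of \cite{IMT2} computes
\begin{equation}\label{eq:Y}
Y_j=(z_jB-A)^{-1}BV,\qquad z_j=\exp\frac{(2j-1)\pi\mathrm i}{N},\qquad j=1,\dots,N.
\end{equation}
Put $S_k=N^{-1}\sum_jz_j^{k+1}Y_j$ for $0\le k<N$ and $S_N=V-S_0$.
As $z_j^N=-1$, partial fractions give $S_k=\bigl(z^k/(1+z^N)\bigr)(T)V$.
Hence the Hermitian matrices
\begin{equation}\label{eq:M}
\M_k=V^\h B\,\frac{z^k}{(1+z^N)^2}(T)\,V,\qquad k=0,1,\dots,2N,
\end{equation}
are computable as $\M_{i+j}=S_i^\h BS_j$.
Inserting $\chi_\inn$ and $\chi_\out$ in \eqref{eq:M} splits them as $\M_k=\M_{k,\inn}+\M_{k,\out}$.

Suppose that $\ell m=t$, $m\le N$, and $H=(\M_{i+j,\inn})_{i,j=0}^{m-1}$ is nonsingular.
Then $S=\chi_\inn(T)[S_0,\dots,S_{m-1}]$ is a basis of the range of $\chi_\inn(T)$, because $H=S^\h BS$.
Thus $(z\chi_\inn)(T)S=S\Lambda$, where $\Lambda$ has the inner eigenvalues, and $H^<=(\M_{i+j+1,\inn})_{i,j=0}^{m-1}$ equals $H\Lambda$.
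As in \cite{IMT2}, it therefore suffices to bound $\M_{k,\out}$ and to verify the small interval pencil that encloses $(H^<,H)$.

\subsection{Effect of the negative eigenvalues of $B$.}
The first lemma is classical, and we include its proof for completeness.
It rests on Pontryagin's theorem~\cite[Section~5.12]{GLR}: if $B$ is nonsingular Hermitian with $\nu$ negative eigenvalues and $BZ=Z^\h B$, then $Z$ has an invariant subspace of dimension $\nu$ on which $x^\h Bx\le0$.

\begin{lemma}\label{lm:def}
Let $B$ be Hermitian with at most $\kappa$ negative eigenvalues, let $BZ=Z^\h B$, and let $Z$ have spectral radius at most one.
For each vector $u$, there are a monic polynomial $q$ of degree $\kappa$ with zeros in the closed unit disc and a finite nonnegative measure $\sigma$ on $[-1,1]$ such that
\[
u^\h B\,(qq^\#f)(Z)\,u=\int f\,\mathrm d\sigma\qquad\text{for all polynomials }f.
\]
\end{lemma}
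\begin{proof}
The kernel of $B$ is invariant under $Z$, so we may factor it out and assume that $B$ is nonsingular.
Let $\mathcal M$ be the subspace in Pontryagin's theorem.
Its $B$-orthogonal complement $\mathcal M'$ is invariant.
The form is nonnegative on $\mathcal M'$, since a negative vector there would extend $\mathcal M$ to a nonpositive subspace of dimension $\nu+1$.
Let $q^\#(y)$ be $y^{\kappa-\nu}$ times the characteristic polynomial of $Z|_{\mathcal M}$.
Then $q(Z)u\in\mathcal M'$.
On $\mathcal M'$ modulo its null vectors, $Z$ is self-adjoint for a positive definite inner product and has its spectrum in $[-1,1]$.
Take $\sigma$ to be the spectral measure of $q(Z)u$.
\end{proof}

The next lemma shows that $2\kappa+1$ moments control all the others, whatever the order of $Z$.
Bounds of this kind are known for sums of a fixed number of exponentials as Tur\'an's lemma, or Taylor domination~\cite{BY}, and for typically real functions of finite order~\cite{GR}.
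Put
\[
c_k=\sum_{i=0}^{2\kappa}2^i\binom ki,\qquad\text{so that}\qquad c_k\sim\frac{(2k)^{2\kappa}}{(2\kappa)!}\quad(k\to\infty).
\]

\begin{lemma}\label{lm:dom}
Under the assumptions of Lemma~\ref{lm:def}, every $U\in\mathbb C^{n\times\ell}$ and $k\ge0$ satisfy
\[
\|U^\h BZ^kU\|\le c_k\max_{0\le j\le2\kappa}\|U^\h BZ^jU\|.
\]
\end{lemma}
\begin{proof}
The matrices are Hermitian, so it suffices to treat a single vector $u$.
Write $L(f)=u^\h Bf(Z)u$ and $Q=qq^\#$.
Divide $y^k=\pi_0+Qf$ with real polynomials $\pi_0$, $f$ and $\deg\pi_0<2\kappa$.
By Lemma~\ref{lm:def} and the mean value theorem, $L(Qf)=f(x)L(Q)$ for some $x\in[-1,1]$.
Hence $L(y^k)=L(\pi)$ with $\pi=\pi_0+f(x)Q$.

The polynomial $\pi$ is the Hermite interpolant of $y^k$ at the $2\kappa+1$ zeros of $(y-x)Q(y)$, which lie in the closed unit disc.
In its Newton form, the $i$th divided difference has modulus at most $\binom ki$.
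The coefficients of the accompanying product of $i$ linear factors have absolute sum at most $2^i$.
So the coefficients of $\pi$ have absolute sum at most $c_k$.
\end{proof}

\subsection{Verification of eigenvalues.}
The moments of lowest order are dominated by the inner eigenvalues, and those of highest order by the outer ones.
Applying Lemma~\ref{lm:dom} from both ends removes all unknown quantities.

\begin{theorem}\label{th:trunc}
Let $(A,B)$ be $\kappa$-admissible with inner eigenvalues in $|z|\le r$, where $0<r\le1$.
For $N\ge\max\{\kappa,1\}$, put
\[
a=\max_{0\le j\le2\kappa}R^j\|\M_{2N-j}\|,\qquad
b=\max_{0\le j\le2\kappa}r^{-j}\|\M_j\|,\qquad
K=c_{2N}(R/r)^{2\kappa}.
\]
If $K(r/R)^N<1$, then
\begin{equation}\label{eq:trunc}
\|\M_{k,\out}\|\le c_{2N-k}\,R^{k-2N}\,\frac{a+Kr^{2N}b}{1-K^2(r/R)^{2N}},\qquad k=0,1,\dots,2N.
\end{equation}
\end{theorem}
\begin{proof}
Define $a_\out$ and $b_\inn$ like $a$ and $b$, using the outer and inner parts, respectively.
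The matrices
\begin{equation}\label{eq:ZU}
Z=\frac{R\chi_\out}{z}(T),\qquad U=\frac{z^N\chi_\out}{1+z^N}(T)\,V
\end{equation}
satisfy $U^\h BZ^jU=R^j\M_{2N-j,\out}$.
Likewise, $Z=(z\chi_\inn/r)(T)$ and $U=\chi_\inn(T)S_0$ satisfy $U^\h BZ^jU=r^{-j}\M_{j,\inn}$.
Lemma~\ref{lm:dom} gives
\[
\|\M_{k,\out}\|\le c_{2N-k}R^{k-2N}a_\out,\qquad \|\M_{k,\inn}\|\le c_kr^kb_\inn.
\]
Since $c_k$ is nondecreasing, the triangle inequality yields
\[
a_\out\le a+Kr^{2N}b_\inn,\qquad b_\inn\le b+KR^{-2N}a_\out.
\]
Eliminating $b_\inn$ bounds $a_\out$ by the fraction in \eqref{eq:trunc}.
\end{proof}

\begin{remark}
The choice $r=1$ is always allowed, and the condition on $K$ holds for large $N$.
For fixed $A$, $B$, and $V$, the numbers $a$ and $b$ stay bounded as $N\to\infty$.
For fixed $k$, the bound is thus $O(N^{4\kappa}R^{-2N})$ if $r=1$ and $O(N^{2\kappa}R^{-2N})$ if $r<1$.
It can be evaluated in interval arithmetic from enclosures of the $Y_j$.
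\end{remark}

\begin{theorem}\label{th:example}
Let $\kappa\ge0$, $t=\ell=1$, $0<r<1$, and $\lambda\in[-r,r]$.
There are a $\kappa$-admissible pencil of order $2\kappa+2$ with inner eigenvalue $\lambda$ and a vector $V$ such that, for each fixed $k$, the ratio of the two sides of \eqref{eq:trunc} tends to one as $N\to\infty$.
The Ritz value satisfies $\M_1/\M_0-\lambda\sim(R-\lambda)c_{2N}R^{-2N}$.
\end{theorem}
\begin{proof}
On the polynomials modulo $(y-1)^{2\kappa+1}$, define a linear functional by $L((y-1)^i)=(-2)^i$, $0\le i\le2\kappa$.
Then $L(y^k)=\sum_{i\le2\kappa}(-2)^i\binom ki$, which equals $(-1)^k$ for $k\le2\kappa$ and is asymptotic to $c_k$.

Let $B_0$ and $A_0$ represent the forms $L(f^\#g)$ and $RL(f^\#g/y)$ in the basis $(y-1)^i$.
The matrix $B_0$ is antitriangular of order $2\kappa+1$ with a positive antidiagonal, so it has exactly $\kappa$ negative eigenvalues.
The matrix $B_0^{-1}A_0$ represents multiplication by $R/y$, and its only eigenvalue is $R$.
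Take $A=\lambda\oplus A_0$, $B=1\oplus B_0$, and $V=(1,1,0,\dots,0)^{\mathsf T}$.
As $L$ involves only derivatives of order at most $2\kappa$ at $y=1$, we have, uniformly for $0\le k\le2N$,
\[
R^{2N-k}\M_{k,\out}=L\bigl(y^{2N-k}(1+(y/R)^N)^{-2}\bigr)=L(y^{2N-k})+O(N^{2\kappa}R^{-N}).
\]
Also $\M_{k,\inn}=\lambda^k/(1+\lambda^N)^2$.
Hence $a\to1$, $Kr^{2N}b\to0$, and $\M_0\to1$, and both assertions follow.
\end{proof}

\section{Lower bound for methods using products and shifted solves}\label{sec:lower}
Theorem~\ref{th:example} concerns one method.
We now allow any method that learns about the pencil through two kinds of queries.
It may submit a vector $w$ and receive $Aw$ and $Bw$.
It may also submit the shift and right-hand side of a solvable system $(zB-A)w=f$ and receive a solution $w$, with no guarantee of uniqueness.
The queries may be adaptive or random, but the output must enclose the inner eigenvalues whenever the input is $\kappa$-admissible.

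Let $\W$ be the span of the vectors $w$ in a run.
A pencil $(A',B')$ \emph{agrees} with $(A,B)$ on $\W$ if $A'w=Aw$ and $B'w=Bw$ for all $w\in\W$.
The run is then also a possible run on $(A',B')$.
So its output must enclose the inner eigenvalues of every $\kappa$-admissible pencil that agrees with the input on $\W$.
This is the usual indistinguishability argument of information-based complexity~\cite{NY}.

Let $C_k$ be the Chebyshev polynomial of the first kind of degree $k$, and put
\[
\Gamma_\kappa=C_{\kappa-1}(\sqrt2)^2\ge\tfrac14\alpha^{\kappa-1}>\tfrac2{47}\alpha^\kappa,\qquad\kappa\ge1.
\]

\subsection{Two lemmas.}
The first lemma gives a rational function that is large at the wanted eigenvalue and small at the outer ones.

\begin{lemma}\label{lm:mult}
Let $\kappa\ge1$, $\lambda\in(-1,1)$, and $0<\Gamma<\Gamma_\kappa$.
There is a rational function $\varrho(z)=(R^2-z^2)p(z)^2/Q(z)$ with the following properties.
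The real polynomial $p$ has degree $\kappa-1$ and simple real zeros outside $[-R,R]$.
The real polynomial $Q$ has degree $2\kappa$, is positive on $\mathbb R$, and has all its zeros on $|z|=R$.
Finally, $\varrho(\lambda)=\Gamma$ and
\begin{equation}\label{eq:mult}
\left|\varrho(x)\frac{z-\lambda}{z-x}\right|\le2\qquad\text{for }x\in\mathbb R,\ |x|>R,\ |z|\le R.
\end{equation}
\end{lemma}
\begin{proof}
The M\"obius map $y(z)=(R^2-\lambda z)/(R(z-\lambda))$ sends $\lambda$ to $\infty$, $\pm R$ to $\pm1$, and $|z|<R$ onto $|y|>1$.
The map $y\mapsto\sqrt2y/\sqrt{1+y^2}$ is an increasing bijection of $[-1,1]$ and tends to $\sqrt2$ as $y\to\infty$.
By the parity of $C_{\kappa-1}$,
\[
(1+y^2)^{\kappa-1}\,C_{\kappa-1}\Bigl(\frac{\sqrt2\,y}{\sqrt{1+y^2}}\Bigr)^2=\Gamma_\kappa\prod_{j=1}^{\kappa-1}(y-y_j)^2
\]
with distinct $y_j\in(-1,1)$.
Since $\Gamma<\Gamma_\kappa$, we can move the $y_j$ slightly so that none equals $y(\infty)$, while $\Gamma\prod_j(y-y_j)^2\le(1+y^2)^{\kappa-1}$ on $[-1,1]$.
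Put
\[
\varrho(z)=\Gamma\,\frac{(y^2-1)\prod_j(y-y_j)^2}{(y^2+1)^\kappa},\qquad y=y(z).
\]
This function has the stated form, and $\varrho(\lambda)=\Gamma$.
For $x$ and $z$ as in \eqref{eq:mult}, write $u=|y(x)|<1\le|y(z)|$.
Then
\[
|\varrho(x)|\le\frac{1-u^2}{1+u^2},\qquad
\left|\frac{z-\lambda}{z-x}\right|=\left|\frac{y(x)+\lambda/R}{y(x)-y(z)}\right|\le\frac{1+u}{1-u}.
\]
The product is at most $(1+u)^2/(1+u^2)\le2$.
\end{proof}

The second lemma frees coordinates for the construction, so that the order $n$ need not change.

\begin{lemma}\label{lm:room}
Let $(A,I)$ be $0$-admissible with no eigenvalue at $\pm R$, let $\mathcal X$ be the span of its inner eigenvectors, and let $\dim\W=s$.
There are a subspace $\mathcal K\supset\W+\mathcal X$ of dimension at most $3s+t$ and a Hermitian operator $A_1$ on $\mathcal K$ that equals $A$ on $\W+\mathcal X$ and whose eigenvalues on $\mathcal K\ominus\mathcal X$ exceed $R$ in modulus.
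\end{lemma}
\begin{proof}
Let $Z$ be the inverse of $A$ on $\mathcal X^\perp$, so that $\|Z\|<1/R$.
Let $\mathcal U$ be the orthogonal projection of $\W$ onto $\mathcal X^\perp$, and put
\[
\mathcal L_0=\mathcal U+A\mathcal U,\qquad \mathcal N=\{u\in\mathcal L_0:Zu\perp\mathcal L_0\},\qquad \mathcal L=\mathcal L_0\oplus Z\mathcal N.
\]
Since $\mathcal N\cap A\mathcal U=\{0\}$, we have $\dim\mathcal N\le s$ and $\dim\mathcal L\le3s$.

The compression $Z_1$ of $Z$ to $\mathcal L$ is nonsingular.
Indeed, let $Z_1(u+Zu')=0$ with $u\in\mathcal L_0$ and $u'\in\mathcal N$.
The inner product with $u'$ gives $\|Zu'\|^2=0$.
Then $Zu\perp\mathcal L$, so $u\in\mathcal N$ and $Zu\in\mathcal L$, which forces $u=0$.
Moreover, $\|Z_1\|<1/R$ and $Z_1Au=u$ for $u\in\mathcal U$.
Take $\mathcal K=\mathcal X\oplus\mathcal L$ and $A_1=A|_{\mathcal X}\oplus Z_1^{-1}$.
\end{proof}

\subsection{Construction of indistinguishable pencils.}
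We use $\kappa$ negative directions to multiply a spectral measure by $\varrho$.
This magnifies the part of the eigenvector that the run has missed.
The idea is suggested by the factorization of generalized Nevanlinna functions into a rational factor and an ordinary Nevanlinna function~\cite{DLLS}, although the proof does not use that theorem.

\begin{theorem}\label{th:lower}
Let $(A,B)$ be $0$-admissible with $B$ positive definite and no eigenvalue at $\pm R$.
Let $(\lambda_i,x_i)$, $i=1,\dots,t$, be its $B$-orthonormal inner eigenpairs, in any order.
Let $\kappa\ge1$, and let $\W$ be any subspace of dimension $s$ with $3s+t+2\kappa<n$.
Denote by $\theta$ the angle in the $B$-inner product between $x_1$ and $\W+\operatorname{span}\{x_2,\dots,x_t\}$.
Then, for every $\mu\in(-1,1)$ with
\begin{equation}\label{eq:mu}
0<|\mu-\lambda_1|<\tfrac12(R-|\mu|)\,\Gamma_\kappa\tan^2\theta,
\end{equation}
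there is a $\kappa$-admissible pencil $(A_\mu,B')$ of order $n$ that agrees with $(A,B)$ on $\W$ and has the inner eigenvalues $\mu,\lambda_2,\dots,\lambda_t$.
The matrix $B'$ is nonsingular, has exactly $\kappa$ negative eigenvalues, and does not depend on $\mu$.
\end{theorem}
\begin{proof}
After a congruence we have $B=I$.
Write $\lambda=\lambda_1$.
Choose $\Gamma<\Gamma_\kappa$ such that \eqref{eq:mu} still holds with $\Gamma$ in place of $\Gamma_\kappa$.
Take $\varrho$ from Lemma~\ref{lm:mult}, and $\mathcal K$ and $A_1$ from Lemma~\ref{lm:room}.
Let $g\in\mathcal K$ be the normalized component of $x_1$ orthogonal to $\W+\operatorname{span}\{x_2,\dots,x_t\}$.
Then
\[
h(z)=g^\h(zI-A_1)^{-1}g=\sum_{i\ge0}\frac{w_i}{z-\nu_i},
\]
where $\nu_0=\lambda$ and $w_0=\sin^2\theta$.
The other $\nu_i$ are distinct and real with $|\nu_i|>R$, and their weights $w_i\ge0$ sum to $\cos^2\theta$.

\emph{Step 1: a function whose only zero in the disc is $\mu$.}
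Note that $\varrho(\infty)$ is finite and nonzero.
For $\eta>0$, put
\[
D(z)=\sum_{i\ge0}\varrho(\nu_i)w_i\Bigl(\frac1{\mu-\nu_i}-\frac1{z-\nu_i}\Bigr)+\eta^2\varrho(\infty)(z-\mu).
\]
Then
\begin{equation}\label{eq:D}
D(z)=\frac{z-\mu}{(z-\lambda)(\mu-\lambda)}\,E(z),
\end{equation}
where
\[
E(z)=\Gamma\sin^2\theta+\sum_{i\ge1}w_i\,\varrho(\nu_i)\frac{z-\lambda}{z-\nu_i}\,\frac{\mu-\lambda}{\mu-\nu_i}+\eta^2\varrho(\infty)(z-\lambda)(\mu-\lambda).
\]
For $|z|\le R$, \eqref{eq:mult} bounds the sum in modulus by $2\cos^2\theta\,|\mu-\lambda|/(R-|\mu|)$, which is less than $\Gamma\sin^2\theta$.
Fix $\eta$ so small that $\operatorname{Re}E>0$ on $|z|\le R$.
Then $D(R)$ and $D(-R)$ both have the sign of $\mu-\lambda$.

\emph{Step 2: a realization with $\kappa$ negative directions.}
Consider the real rational function
\[
\psi=h+D/\varrho.
\]
If $\varrho(\nu_i)\ne0$, the poles of the two terms at $\nu_i$ cancel.
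If $\varrho(\nu_i)=0$, then $D$ is regular at $\nu_i$.
So the finite poles of $\psi$ are simple poles at $\pm R$ and poles of order at most two at the zeros $\xi_j$ of $p$.
The residues $D(\pm R)/\varrho'(\pm R)$ have opposite signs, since $\varrho'(R)<0<\varrho'(-R)$.
Hence, for some $\epsilon\in\{1,-1\}$ and real constants $\psi_0$, $d_1$, $d_2$, $e_j$, $e_j'$,
\[
\psi(z)=\eta^2z+\psi_0-\frac{d_1^2}{z-\epsilon R}+\frac{d_2^2}{z+\epsilon R}-\sum_{j=1}^{\kappa-1}\Bigl(\frac{e_j}{(z-\xi_j)^2}+\frac{2e_j'}{z-\xi_j}\Bigr).
\]
Define a real symmetric pencil of order $2\kappa$ by
\[
zJ-F=\begin{bmatrix}z-\epsilon R&0\\0&-z-\epsilon R\end{bmatrix}\oplus\bigoplus_{j=1}^{\kappa-1}\begin{bmatrix}0&z-\xi_j\\z-\xi_j&-e_j\end{bmatrix},
\]
and put $d=(d_1,d_2,1,e_1',\dots,1,e_{\kappa-1}')^{\mathsf T}$.
Inverting the blocks gives
\[
\psi(z)=\eta^2z+\psi_0-d^{\mathsf T}(zJ-F)^{-1}d.
\]
Each of the $\kappa$ blocks of $J$ has the eigenvalues $1$ and $-1$, and $J$ does not depend on $\mu$.

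\emph{Step 3: the pencil.}
By assumption, $\mathcal K^\perp$ has dimension $2\kappa+1+n'$ with $n'\ge0$.
Fix an orthonormal basis of $\mathcal K^\perp$, and define on $\mathcal K\oplus\mathcal K^\perp$
\[
zB'-A_\mu=\begin{bmatrix}zI-A_1&g/\eta&0\\ g^\h/\eta&z+\psi_0/\eta^2&d^{\mathsf T}/\eta\\0&d/\eta&zJ-F\end{bmatrix}\oplus(z-2R)I_{n'}.
\]
The matrix $B'=I\oplus J\oplus I$ has the stated properties.
Since $g\perp\W$ and $A_1=A$ on $\W$, this pencil agrees with $(A,I)$ on $\W$.
A Schur complement gives
\[
\det(zB'-A_\mu)=\eta^{-2}(z-2R)^{n'}\det(zJ-F)\det(zI-A_1)\,\bigl(\psi(z)-h(z)\bigr),
\]
and $\psi-h=D/\varrho$.
In $|z|<R$, the functions $\det(zJ-F)$, $\varrho$, and $E$ have neither zeros nor poles, and $\det(zI-A_1)$ has the zeros $\lambda_1,\dots,\lambda_t$.
By \eqref{eq:D}, the factor $D$ removes one zero at $\lambda_1$ and adds one at $\mu$.
\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{th:lower}, the output of the run contains every $\mu\in(-1,1)$ with
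\begin{equation}\label{eq:47}
|\mu-\lambda_1|\le\frac{R-1}{47}\,\alpha^\kappa\tan^2\theta.
\end{equation}
For example, if $R=2$, $\kappa=50$, and $\tan\theta\ge10^{-18}$, no point of $(-1,1)$ can be excluded.
The same run is possible on each of the indefinite inputs $(A_\mu,B')$, so knowing their exact inertia does not help.
\end{remark}

\section{Attainment of the lower bound}\label{sec:sharp}
In this section, $t=\ell=1$ and $V=v$.
The inner eigenvalue $\lambda$ is real, because the spectrum is symmetric about the real axis.
Put
\[
\W_N=\operatorname{span}\{v,Y_1,\dots,Y_N\},\qquad\beta=R+\sqrt{R^2-\lambda^2}.
\]
Let $\Delta_\kappa(N)$ be the supremum of $|\mu-\lambda|$ over the inner eigenvalues $\mu$ of all $\kappa$-admissible pencils that agree with $(A,B)$ on $\W_N$.
These $\mu$ form the smallest valid enclosure that can be deduced from the solves~\eqref{eq:Y}, and $\Delta_\kappa(N)$ is its radius about $\lambda$.

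\subsection{Polynomials with prescribed zeros.}
A zero prescribed anywhere in the unit disc costs a polynomial of high degree at most a factor $1+\sqrt2$ of its growth on the real axis.
The construction follows that of the Bernstein--Szeg\H{o} polynomials~\cite[Section~2.6]{Szego}.

\begin{lemma}\label{lm:poly}
For each $d\ge0$, there is $M_0=M_0(d,R)$ with the following property.
Let $M\ge M_0$, and let $q$ be monic of degree $d$ with zeros in the closed unit disc.
Then some polynomial $P$ of degree at most $M$ is divisible by $q$ and satisfies $|P|\le1$ on $[-1,1]$ and
\[
|P(y)|\ge\tfrac14\,\alpha^{-d/2}\bigl(|y|+\sqrt{y^2-1}\bigr)^M\qquad\text{for }y\in\mathbb R,\ |y|\ge R.
\]
\end{lemma}
\begin{proof}
Fix a polynomial $\Pi$, of degree $L$ say, with $\Pi(1)=0$, $|\Pi(u)|\le1$ for $|u|\le1$, and $|\Pi(u)|^{2d}\ge3/4$ for $|u|\le1/R$.
One choice is
\[
\Pi(u)=\frac{1+c}{2}\cdot\frac{1-u}{1-cu}\cdot\frac{1-(cu)^L}{1+c^L},
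\]
with $c<1$ close to one and then $L$ large.

Write $y=(\zeta+\zeta^{-1})/2$, and write the zeros of $q$ as $u_i=(\omega_i+\omega_i^{-1})/2$ with $0<|\omega_i|\le1$.
Put
\[
\Phi(\zeta)=\prod_{i=1}^d\frac{\omega_i-\zeta}{1-\bar\omega_i\zeta}\,\Pi(\omega_i\zeta)\,\Pi(\bar\omega_i\zeta),\qquad
P(y)=\frac{\zeta^{-M}\Phi(\zeta)+\zeta^M\Phi(1/\zeta)}2.
\]
Since $\Pi(1)=0$, the function $\Phi$ is a polynomial of degree at most $2dL$.
Also $|\Phi|\le1$ on $|\zeta|=1$.
For $M\ge2dL$, the symmetric Laurent polynomial defining $P$ is therefore a polynomial in $y$ of degree at most $M$, bounded by one on $[-1,1]$.
The identity $2\omega_i\zeta(y-u_i)=(\omega_i-\zeta)(1-\omega_i\zeta)$ shows that $\Phi(\zeta)/q(y)$ is a polynomial in $\zeta$.
Hence $P/q$ is a symmetric Laurent polynomial, and $q$ divides $P$.

Now let $y$ be real with $|y|\ge R$, and choose $\zeta$ real with $|\zeta|^{-1}=|y|+\sqrt{y^2-1}>R$.
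We claim that
\begin{equation}\label{eq:silver}
\left|\frac{\omega_i-\zeta}{1-\bar\omega_i\zeta}\right|^2\ge\frac1\alpha.
\end{equation}
If $|\omega_i|=1$, the left side is one.
Otherwise, put $\xi=(1-\omega_i)/(1+\omega_i)$ and $\xi_0=(1-\zeta)/(1+\zeta)>0$.
Since $|u_i|\le1$, the number $\xi^2=(u_i-1)/(u_i+1)$ has nonpositive real part, so $\operatorname{Re}\xi\le|\xi|/\sqrt2$.
As $\zeta$ is real, the left side of \eqref{eq:silver} equals
\[
\left|\frac{\xi-\xi_0}{\xi+\xi_0}\right|^2=\frac{|\xi|^2+\xi_0^2-2\xi_0\operatorname{Re}\xi}{|\xi|^2+\xi_0^2+2\xi_0\operatorname{Re}\xi}\ge\frac{1-1/\sqrt2}{1+1/\sqrt2}=\frac1\alpha.
\]
Thus $|\Phi(\zeta)|\ge\frac34\alpha^{-d/2}$.
The maximum principle gives $|\Phi(1/\zeta)|\le|\zeta|^{-2dL}$.
Therefore
\[
2|\zeta|^M|P(y)|\ge\tfrac34\alpha^{-d/2}-R^{2dL-2M}\ge\tfrac12\alpha^{-d/2}
\]
once $M$ is large in terms of $d$ and $R$.
\end{proof}

\subsection{Best enclosure from the trapezoidal solves.}
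Suppose that $B$ is nonsingular and $T=B^{-1}A$ is diagonalizable.
Then
\begin{equation}\label{eq:weights}
v^\h Bf(T)v=w_0f(\lambda)+\sum_{i\ge1}w_if(\nu_i),
\end{equation}
where the $\nu_i$ are the distinct outer eigenvalues and the weights of real eigenvalues are real.
Assume $w_0\ne0$, and put $\tau^2=\sum_{i\ge1}|w_i|/|w_0|$.
For positive definite $B$, $\tau$ is the tangent of the angle between $v$ and the inner eigenvector.
These assumptions concern the input only.
The competing pencils in the definition of $\Delta_\kappa(N)$ are arbitrary $\kappa$-admissible ones.

\begin{theorem}\label{th:upper}
Let $t=\ell=1$, and let $(A,B)$ be $\kappa$-admissible with $B$ nonsingular, $B^{-1}A$ diagonalizable, and $w_0\ne0$.
Let $\kappa_0$ be the number of its conjugate pairs of nonreal eigenvalues, so that $\kappa_0=0$ for positive definite $B$.
Then, for even $N>M_0(\kappa+\kappa_0,R)$,
\[
\Delta_\kappa(N)\le\frac{1024R^2}{R-1}\,\tau^2\alpha^{\kappa+\kappa_0}\beta^{-2N}.
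\]
\end{theorem}
\begin{proof}
Let $(A',B')$ be $\kappa$-admissible with inner eigenvalue $\mu$, and let it agree with $(A,B)$ on $\W_N$.
The two pencils have the same $Y_j$ and hence the same $\M_0,\dots,\M_{2N}$.
Therefore
\begin{equation}\label{eq:same}
v^\h B'f(T')v=v^\h Bf(T)v
\end{equation}
whenever $(1+z^N)^2f(z)$ is a polynomial of degree at most $2N$.

Apply Lemma~\ref{lm:def} to the matrices \eqref{eq:ZU} of $(A',B')$ to obtain a polynomial $q$.
Multiply $q$ by $y-R/\nu$ for one member $\nu$ of each nonreal pair of $(A,B)$.
Apply Lemma~\ref{lm:poly} to the product, with $d=\kappa+\kappa_0$ and $M=N-1$.
The polynomial $\tilde P(z)=z^{N-1}P(R/z)$ then satisfies
\begin{equation}\label{eq:Plam}
|\tilde P(\lambda)|\ge\tfrac14\alpha^{-d/2}\beta^{N-1},
\end{equation}
where the case $\lambda=0$ follows by continuity.
With $y=R/z$, put
\[
f_\pm(z)=\frac{(z-\mu)(z\pm R)\tilde P(z)\tilde P^\#(z)}{(1+z^N)^2}
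=\frac{z^{2N}}{(1+z^N)^2}\Bigl(1-\frac{\mu y}R\Bigr)(1\pm y)P(y)P^\#(y).
\]

The inner part of $v^\h B'f_\pm(T')v$ vanishes, because $f_\pm(\mu)=0$.
Its outer part is nonnegative by Lemma~\ref{lm:def}, because $q$ divides $P$ and $(1-\mu y/R)(1\pm y)\ge0$ on $[-1,1]$.
By \eqref{eq:same}, the right side of \eqref{eq:weights} is nonnegative for $f=f_\pm$.
We have $f_\pm(\nu_i)=0$ for nonreal $\nu_i$.
For real $\nu_i$ we have $0\le f_\pm(\nu_i)\le4$, as $N$ is even.
Hence $w_0f_\pm(\lambda)\ge-4\tau^2|w_0|$ for both signs.
One of these two left sides is nonpositive, and for that sign we obtain
\[
\tfrac14|\lambda-\mu|(R-1)|\tilde P(\lambda)|^2\le|f_\pm(\lambda)|\le4\tau^2.
\]
Now use \eqref{eq:Plam} and $\beta\le2R$.
\end{proof}

\begin{theorem}\label{th:match}
Let $t=\ell=1$, $\kappa\ge1$, $\lambda\in(-1,1)$, $\tau>0$, and let $N$ be even.
There are a $0$-admissible pencil $(A,I)$ and a vector $v$ with these values of $\lambda$ and $\tau$ such that
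\[
\Delta_\kappa(N)\ge\min\Bigl\{1,\ \frac{(R-1)(1-R^{-2})}{376}\,\tau^2\alpha^\kappa\beta^{-2N}\Bigr\}.
\]
\end{theorem}
\begin{proof}
Let $y_1,\dots,y_L$ be the zeros of $C_L$, where $L=N+2$.
They are nonzero, and we put $\nu_i=R/y_i$.
Take $A=\operatorname{diag}(\lambda,\nu_1,\dots,\nu_L)\oplus2RI$ of order $3N+2\kappa+5$, and
\[
v=(1,\underbrace{\tau/\sqrt L,\dots,\tau/\sqrt L}_{L},0,\dots,0)^{\mathsf T}.
\]
Each vector in $\W_N$ has the form $f(A)v$, where $f(z)=z^NP(R/z)/(1+z^N)$ and $P=\sum_{k=0}^Np_kC_k$.
We have $|f(\nu_i)|\ge|P(y_i)|/2$, so the discrete orthogonality of the Chebyshev polynomials gives
\[
\frac{\tau^2}L\sum_{i=1}^L|f(\nu_i)|^2\ge\frac{\tau^2}8\sum_k|p_k|^2.
\]
Also $|\lambda^NC_k(R/\lambda)|\le\beta^k$, by continuity if $\lambda=0$, and $\beta\ge R$.
The Cauchy--Schwarz inequality gives
\[
|f(\lambda)|^2\le\frac{\beta^{2N}}{1-R^{-2}}\sum_k|p_k|^2.
\]
Hence the angle $\theta$ between the inner eigenvector and $\W_N$ satisfies
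\begin{equation}\label{eq:angle}
\tan^2\theta\ge\tfrac18(1-R^{-2})\,\tau^2\beta^{-2N}.
\end{equation}
Theorem~\ref{th:lower} applies with $s\le N+1$, and \eqref{eq:47} gives the assertion.
\end{proof}

\begin{remark}
Combining \eqref{eq:angle} with Theorem~\ref{th:upper} for large $N$ shows that $\Gamma_\kappa$ in Theorem~\ref{th:lower} can be increased by at most a factor depending on $R$ alone.
In particular, no base larger than $3+2\sqrt2$ is possible.
The factor $\beta^{-2N}$ is the familiar Chebyshev rate of the shift-and-invert Lanczos method. What is new here is the dependence on $\kappa$.
\end{remark}

\begin{remark}
For large $N$, the loss is due to possible nonreal outer eigenvalues.
If the input and all competing pencils are known to have no nonreal eigenvalues, the zeros of $q$ lie in $[-1,1]$ and the left side of \eqref{eq:silver} is one.
Theorem~\ref{th:upper} then holds without the power of $\alpha$.
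\end{remark}

\section{Conclusions}\label{sec:conc}
We replaced the semidefiniteness assumed in \cite{IMT2} by a bound $\kappa$ on the number of negative eigenvalues of $B$, keeping a known eigenvalue count and an eigenvalue-free annulus.
The Rayleigh--Ritz procedure approach retains a computable truncation error bound with the doubled exponent, at the cost of a power of $N$.
For any method restricted to products and shifted solves on a pencil of large order, the enclosure on a definite input is wider than the squared eigenvector error by a factor of order $(3+2\sqrt2)^\kappa$, until it covers the whole interval.
For a single eigenvalue and large even $N$, the best enclosure from the trapezoidal solves attains this factor.
We have not given an efficient algorithm for computing that best enclosure, and we do not know whether the extra factor $\alpha^{\kappa_0}$ in Theorem~\ref{th:upper} is necessary.

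\end{document}
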